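\documentclass[a4paper,11pt]{article}
\usepackage[top=3cm,left=3cm,right=2cm,bottom=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{problem}{Problem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Old}{\mathrm{Old}}
\newcommand{\Late}{\mathrm{Late}}

\title{The Randomized Competitive Ratio of\\ Online Facility Leasing with Penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine, up to a constant factor, the randomized competitive ratio of online metric
facility leasing against an oblivious adversary. For $n$ clients, $m$ facility sites and
$K$ lease types, the ratio is
\[
 \Theta\Bigl(1+\min\Bigl\{\log m,\frac{\log n}{\log\log n}\Bigr\}
 +\min\{\log K,\log\log n\}\Bigr),
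\]
both without penalties and when clients may be rejected at a monotone submodular penalty.
In particular, it is $O(\log n/\log\log n)$ for any number of lease types, which is
already optimal when facilities never expire. This improves on the $O(K\log n)$ bound of
Nagarajan and Williamson. The main tool is an online rounding of fractional leases that
loses only a constant factor.
\end{abstract}

\section{Introduction}

Metric facility location asks for a set of facilities that minimizes the opening costs
plus the distances from the clients to their nearest open facilities. In its online
version, $n$ clients appear one at a time and each must be connected on arrival.
Meyerson~\cite{Mey01} gave a randomized $O(\log n)$-competitive algorithm, and
Fotakis~\cite{Fot08} proved that the optimal ratio is $\Theta(\log n/\log\log n)$, with or
without randomization.

When penalties are allowed, a solution may pay to leave some clients unserved. The penalty
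may be a sum of individual penalties~\cite{CKMN01} or, more generally, a monotone
submodular function of the rejected set~\cite{HST05,LDXX15}. For individual penalties,
San~Felice {\em et~al.}~\cite{SCLW15} gave an $O(\log n)$-competitive online algorithm.

In leasing problems, a resource is rented for one of $K$ durations. The case of a single
resource is Meyerson's parking permit problem, whose competitive ratio is $\Theta(K)$ for
deterministic algorithms and $\Theta(\log K)$ for randomized ones~\cite{Mey05}. Facility
leasing~\cite{AG07,NW13} has $m$ sites, each with its own price for each duration.
Nagarajan and Williamson~\cite{NW13} gave an offline 3-approximation and an
$O(K\log n)$-competitive online algorithm, and left open whether the loss due to time must
multiply the loss due to space. Abshoff {\em et~al.}~\cite{AKM16} obtained the ratio
$O(\delta_{\max}\log\delta_{\max})$, where $\delta_{\max}$ is the longest duration, when
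the clients of each time step arrive together. Markarian and Meyer auf der
Heide~\cite{MM19} obtained the randomized ratio $O(\log n\log(mK))$ without using the
triangle inequality. De~Lima, San~Felice and Lee~\cite{LSL16} introduced facility leasing
with penalties. For the offline problem they presented a 3-approximation with individual
penalties, and observed that a scheme from~\cite{LDXX15} gives the factor $3.5277$ with
submodular ones.

We study the online version of their problem and show that the two losses only add. Put
\begin{equation}\label{eq:Lambda}
 \Lambda:=1+\min\Bigl\{\log m,\frac{\log n}{\log\log n}\Bigr\}+\min\{\log K,\log\log n\}.
\end{equation}
We give a randomized algorithm that is $O(\Lambda)$-competitive against an oblivious
adversary, for every metric, all prices and durations, and every monotone submodular
penalty (Theorem~\ref{thm:upper}). This is optimal up to a constant factor for every
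combination of $n$, $m$ and $K$ (Theorem~\ref{thm:lower}). Two special cases are, to our
knowledge, new even without penalties. The ratio is $O(\log n/\log\log n)$ regardless of
$K$, so, as a function of the number of clients, leasing online is no harder than buying
online. The ratio is also $O(1+\log m+\log K)$ regardless of $n$. Moreover, the factor
$\Lambda$ does not apply to the penalty of the optimal solution, whose coefficient can be
made $1+\varepsilon$. We do not improve the offline approximation factors.

The algorithm grows a fractional solution and rounds it. Standard independent rounding
loses a logarithmic factor, because a long lease may be shared by many clients whose other
leases keep expiring. Our rounding samples at a constant rate. A client that is left
unserved discards the oldest quarter of its fractional leases and the quarter that expires
last, and tries again with the rest. Each fractional lease turns out to be guarded, for
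its whole life and for all clients at once, by just two such quarters. It is therefore
unlikely to be sampled again. The fractional algorithm uses multiplicative updates to
learn which price is worth paying. It passes what it has learned from each distance scale
to the smaller ones, so that learning is not paid for again at every scale.

Several ingredients come from earlier work. Multiplicative updates for online covering are
due to Alon {\em et~al.}~\cite{AAABN06}, price classes appear in~\cite{Mey01}, and widely
separated distance scales in~\cite{Fot08}. Paying for submodular penalties with tight dual
constraints follows~\cite{HST05}, and the three-hop distance bound
follows~\cite{STA97}. The rounding is in the spirit of quasi-uniform
sampling~\cite{Var10,CGKS12}, which has also been used for online hitting
sets~\cite{BGK26}. Keeping the intervals that reach furthest to the left and to the right
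is familiar from priority line cover~\cite{CGK10}. The lower bounds use the constructions
of Fotakis and Meyerson.

\section{Notation and Problem Definition}

Our notation follows~\cite{LSL16}, and $\log$ has base 2. Let $(V,d)$ be a metric space
and $F\subseteq V$ a set of $m$ sites. A lease of type $k\in[K]$ lasts for $\delta(k)$
instants and has price $\gamma(p,k)\ge0$ at site $p$. The set of leases is
$\Fcal:=F\times[K]\times\Z_+$. A lease $f=(p_f,k_f,t_f)$ has price
$\gamma_f:=\gamma(p_f,k_f)$, expires at $e_f:=t_f+\delta(k_f)$, and is {\bf active} during
$[t_f,e_f)$.

The clients are numbered $1,2,\dots$ in order of arrival and form a finite set $D$. Client
$j$ has a position $p_j\in V$ and a time $t_j$, with $t_1\le t_2\le\cdots$. Let
$d(j,f):=d(p_j,p_f)$ if $f$ is active at $t_j$, and $d(j,f):=\infty$ otherwise. Let
$B(j,r):=\{f\in\Fcal: d(j,f)\le r\}$. For a vector $v$ and a set $S$ we write
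$v(S):=\sum_{i\in S}v_i$.

\begin{problem}[{\sc Online-PFLe}]
The data $V,d,F,K,\gamma,\delta$ are given in advance. There is a monotone submodular
function $\pi:2^D\to\mathbb{R}_+$ with $\pi(\emptyset)=0$, which can be evaluated on sets
of clients that have already arrived. When client $j$ arrives, the algorithm may buy
leases that begin at $t_j$. It must then, irrevocably, either reject $j$ or assign $j$ to
a purchased lease $\phi(j)$ that is active at $t_j$. If $X$ is the set of purchased leases
and $R$ the set of rejected clients, the cost is
\[
 \sum_{f\in X}\gamma_f+\sum_{j\in D\setminus R}d(j,\phi(j))+\pi(R).
\]
\end{problem}

The first two terms form the {\bf service cost}. An algorithm is $c$-competitive if, on
every input fixed in advance, its expected cost is at most $c$ times the offline optimum.
Let $n\ge4$ be an upper bound on the number of clients that arrive in any
$\delta_{\max}:=\max_k\delta(k)$ consecutive instants. One may take $n=\max\{4,|D|\}$, but
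$n$ can be much smaller. The algorithm does not know $n$.

For the upper bound we normalize the prices. Round each positive price up to a power of
two, where negative exponents are allowed. Then, for each site and each rounded price,
keep only one type, of longest duration. This at most doubles the service cost of any
solution, and it does not lower the cost of our own. From now on, only the pairs $(p,k)$
that were kept are considered.

\section{Primal-Dual Formulation}

The algorithm is guided by the following linear programs, which extend those
of~\cite{LSL16} to submodular penalties. A variable $x_{jf}$ exists only if $f$ is active
at $t_j$.

\begin{itemize}
\item Primal relaxation:
\[
\begin{array}{lll}
 \text{minimize} & \multicolumn{2}{l}{\sum_{f}\gamma_f y_f+\sum_{j,f}d(j,f)x_{jf}
   +\sum_{S\subseteq D}\pi(S)z_S}\\[1ex]
 \text{subject to} & x_{jf}\le y_f & \forall j,f,\\
 & \sum_f x_{jf}+\sum_{S\ni j}z_S\ge1 & \forall j\in D,\\
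 & x,y,z\ge0.
\end{array}
\]
(We call $y_f$ the {\bf mass} of lease $f$. The variable $z_S$ stands for rejecting the
set $S$.)

\item Dual:
\[
\begin{array}{lll}
 \text{maximize} & \alpha(D)\\[1ex]
 \text{subject to} & \sum_{j\in D}(\alpha_j-d(j,f))_+\le\gamma_f & \forall f\in\Fcal,\\
 & \alpha(S)\le\pi(S) & \forall S\subseteq D,\\
 & \alpha\ge0.
\end{array}
\]
(The value $\alpha_j$ serves both as the budget of client $j$ and as the radius within
which it looks for one unit of mass.)
\end{itemize}

Our vector $\alpha$ will satisfy the penalty constraints. It may violate the lease
constraints, and Lemma~\ref{lem:dual} will take their place.

\section{Algorithm}

Fix $\varepsilon\in(0,1]$ and let $\lambda:=\varepsilon/123$. Each client is first handled
by the deterministic procedure {\sc Fractional}, which accepts or rejects it. An accepted
client $j$ is then served by the randomized procedure {\sc Round}, with radius
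$r_j:=\alpha_j$. The first procedure never looks at the choices of the second.

\subsection{The fractional solution}

The procedure runs in phases, each with its own parameter $L$. A phase keeps variables
$y(f,s)$, initially zero, for every lease $f$ and every {\bf scale}
$s\in\Z\cup\{-\infty\}$. We write $y_f:=\sum_s y(f,s)$ for the mass of $f$ in the current
phase, and $\bar y_f$ for its mass summed over all phases so far.

\begin{tabbing}
00\quad\=\quad\=\quad\=\kill
{\sc Fractional}$(j)$\\
01\>$n_j\gets$ the largest number of clients among $1,\dots,j$ in $\delta_{\max}$
consecutive instants\\
02\>$L\gets$ the least number in $\{2,4,8,\dots\}$ such that $L^L\ge n_j$ or
$L\ge\log m$\\
03\>if $j=1$ or $L$ has changed, then start a new phase\\
04\>$\theta_j\gets\min\{\lambda\pi(S)-\alpha(S\setminus\{j\}):
j\in S\subseteq\{1,\dots,j\}\}$\\
05\>$b_j\gets\min_{p,k}\max\{\gamma(p,k),d(p_j,p)\}$\\
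06\>$a_j\gets$ the largest power of two not above $b_j/j^2$, or $0$ if $b_j=0$\\
07\>for $a=a_j,\,2a_j,\,4a_j,\dots$ do\\
08\>\>if $a>\theta_j$, then set $\alpha_j\gets\theta_j$, reject $j$ and stop\\
09\>\>if $a\ge b_j$, then add $1$ to $y((p,k,t_j),-\infty)$, where $(p,k)$ attains $b_j$\\
10\>\>if $y(B(j,a))\ge1$, then set $\alpha_j\gets a$, accept $j$ and stop\\
11\>\>{\sc Update}$(j,a)$
\end{tabbing}

For the problem without penalties, set $\theta_j:=\infty$. If line~09 adds mass, then
line~10 accepts. Hence, whenever {\sc Update}$(j,a)$ is called, $a$ is a power of two
smaller than $b_j$, and
\begin{equation}\label{eq:call}
 y(B(j,a))<1\qquad\text{and}\qquad \gamma(p,k)\ge2a\ \text{ whenever } d(p_j,p)\le a.
\end{equation}
We call $a$ the {\bf radius} of the update. To {\bf invest} $w$ in $(f,s)$ means to add
$aw/\gamma_f$ to $y(f,s)$. Let $s:=\lfloor\log_L a\rfloor$, so that $L^s\le a<L^{s+1}$.
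The update makes the following investments, all computed from the values of $y$ before the
call.
\begin{enumerate}
\item[(U1)] For every $f\in B(j,a/2)$ and every $s'\le s$, including $s'=-\infty$, invest
$y(f,s')$ in $(f,s')$.
\item[(U2)] For every $i\ge1$ such that the price $2^ia$ is offered at some site within
distance $L^s/16$ of $p_j$, choose such an offer $(p,k)$ of longest duration. Invest in
$((p,k,t_j),s)$ the amount
\[
 \frac1{i(i+1)}+\sum_{s'>s}4^{s-s'}
 \sum_{\substack{f\in B(j,L^{s'}/4)\\ \gamma_f=2^ia}}y(f,s').
\]
\item[(U3)] For every site $p$ within distance $a/2$ of $p_j$ and every type $k$ at $p$,
invest $\frac1{m\,i(i+1)}$ in $((p,k,t_j),-\infty)$, where $k$ is the $i$-th cheapest type
at $p$.
\end{enumerate}

Rule (U1) is the usual multiplicative update. Rule (U2) creates mass very close to the
client, and favors the prices that already have mass at larger scales. Rule (U3) is needed
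only for the bounds in terms of $m$.

\subsection{The rounding}

An {\bf item} of lease $f$ is a pair $(f,u)$ with $0\le u<\bar y_f$. It has the price and
the expiry time of $f$. Since $\bar y$ never decreases, items never disappear. All our
sets of items are finite unions of intervals, and $\mu$ denotes their total length.

The rounding has levels $\ell=0,1,2,\dots$. A client $j$ that reaches level $\ell$ brings
a set $A_j^\ell$ of items with $\mu(A_j^\ell)=2^{-\ell}$. The {\bf birth} of an item at
level $\ell$ is the number of the first client that brings it to that level. The items of
one lease with one birth at level $\ell$ form a {\bf piece} of that level.

\begin{tabbing}
00\quad\=\quad\=\quad\=\kill
{\sc Round}$(j,r_j)$\\
01\>$A_j^0\gets$ a set of items of leases in $B(j,r_j)$ with $\mu(A_j^0)=1$\\
02\>for $\ell=0,1,2,\dots$ do\\
03\>\>$\Old_j^\ell\gets$ the items of $A_j^\ell$ with earliest birth at level $\ell$, of
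total length $2^{-\ell}/4$\\
04\>\>$\Late_j^\ell\gets$ the items of $A_j^\ell\setminus\Old_j^\ell$ that expire last, of
total length $2^{-\ell}/4$\\
05\>\>$A_j^{\ell+1}\gets A_j^\ell\setminus(\Old_j^\ell\cup\Late_j^\ell)$\\
06\>\>for every piece $P$ of level $\ell$ with birth $j$, say of lease $f$, do\\
07\>\>\>with probability $\min\{1,12\cdot2^\ell\mu(P)\}$, independently, buy
$(p_f,k_f,t_j)$\\
08\>\>if some lease $g$ bought so far {\em at level $\ell$} has $d(j,g)\le3r_j$, then\\
09\>\>\>assign $j$ to $g$ and stop
\end{tabbing}

All choices and ties are resolved by a fixed lexicographic order on the items. We say that
a piece {\bf succeeds} if line~07 buys a lease for it. The lease that is bought begins at
the current time, which is at least $t_f$. It therefore stays active at least until $f$
expires.

The running time is polynomial in expectation, counting arithmetic operations and
evaluations of $\pi$. Computing $\theta_j$ is one submodular
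minimization~\cite{Sch00}. Client $j$ makes $O(1+\log j)$ updates, and each creates at
most $2mK$ nonzero variables. Each level visited in {\sc Round} creates at most two new
interval endpoints, and we will see that a client visits $O(1)$ levels in expectation.

\section{Analysis}

We first bound the leasing, connection and penalty costs by constant multiples of
$\alpha(D)$. We then compare $\alpha(D)$ with the cost of an arbitrary solution.

\subsection{Leasing and connection costs}

The first lemma does not depend on how the fractional solution is produced.

\begin{lemma}\label{lem:round}
Suppose that $\bar y$ never decreases and that $\bar y(B(j,r_j))\ge1$ whenever
{\sc Round}$(j,r_j)$ is called. Suppose also that the calls and the values of $\bar y$ do
not depend on the random choices. Then, with probability one, each such client $j$ is
assigned within distance $3r_j$. The expected total price of the purchased leases is at
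most $15\sum_f\gamma_f\bar y_f$, where $\bar y$ has its final value.
\end{lemma}

\begin{proof}
Let $D_\ell$ be the set of clients that reach level $\ell$ during the whole run, and let
$U_\ell:=\bigcup_{j\in D_\ell}A_j^\ell$. Draw the randomness in advance, independently for
every triple of a level, a client and a lease. Line~08 looks only at purchases of its own
level. So, by induction, the randomness of the levels below $\ell$ determines $D_\ell$,
the births and pieces of level $\ell$, and the sets $A_j^\ell$, $\Old_j^\ell$,
$\Late_j^\ell$ and $A_j^{\ell+1}$ for all $j\in D_\ell$. Condition on that randomness.

The pieces of level $\ell$ partition $U_\ell$ and succeed independently. Hence a fixed set
$G\subseteq U_\ell$ meets no successful piece with probability at most
\begin{equation}\label{eq:void}
 \prod_{P:\,P\cap G\ne\emptyset}\exp(-12\cdot2^\ell\mu(P))\le\exp(-12\cdot2^\ell\mu(G)).
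\end{equation}
If $A_j^\ell$ meets a successful piece, then $j$ stops at level $\ell$. So $j$ goes on to
the next level with probability at most $e^{-12}$. This proves the first assertion, and
shows that $j$ visits $O(1)$ levels in expectation.

Clearly $U_{\ell+1}\subseteq U_\ell$. We claim that each item $x\in U_\ell$ belongs to
$U_{\ell+1}$ with conditional probability at most $2e^{-3}$. Let $f$ be the lease of $x$,
and let
\[
 M:=\{j\in D_\ell: x\in A_j^{\ell+1}\}.
\]
Then $x\in U_{\ell+1}$ only if some client of $M$ fails to stop at level $\ell$. Assume
that $M\ne\emptyset$, and let $j_0$ be a client of $M$ with smallest radius. By
\eqref{eq:void}, with probability at least $1-2e^{-3}$, the set $\Old_{j_0}^\ell$ meets a
successful piece $P_1$ and the set $\Late_{j_0}^\ell$ meets a successful piece $P_2$. We
show that in this event every $j\in M$ stops at level $\ell$.

Let $g_1$ and $g_2$ be the leases of $P_1$ and $P_2$. We have
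$f,g_1,g_2\in B(j_0,r_{j_0})$ and $f\in B(j,r_j)$. So, for $i=1,2$,
\[
 d(p_j,p_{g_i})\le d(p_j,p_f)+d(p_f,p_{j_0})+d(p_{j_0},p_{g_i})\le r_j+2r_{j_0}\le3r_j.
\]
It remains to check that one of the two purchases has been made, and is still active, when
$j$ executes line~08.
\begin{enumerate}
\item Suppose that $j\le j_0$. By the choice of $\Old_{j_0}^\ell$, the birth of $P_1$ is
at most the birth of $x$, which is at most $j$. So the purchase for $P_1$ has been made.
It is active because $t_j\le t_{j_0}<e_{g_1}$.
\item Suppose that $j>j_0$. The birth of $P_2$ is at most $j_0$, so the purchase for $P_2$
has been made. By the choice of $\Late_{j_0}^\ell$ we have $t_j<e_f\le e_{g_2}$, so it is
active.
\end{enumerate}
This proves the claim.

Let $c_\ell$ be the integral of the price over $U_\ell$. We have
$c_0\le\sum_f\gamma_f\bar y_f$, and the claim gives
$\E[c_{\ell+1}]\le2e^{-3}\,\E[c_\ell]$. The expected price paid at level $\ell$ is at most
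$12\cdot2^\ell\,\E[c_\ell]$. The sum over all levels is therefore at most
$12c_0/(1-4e^{-3})\le15c_0$.
\end{proof}

Next we bound the fractional cost. Rule (U2) reads mass from far outside $B(j,a)$, so we
must show that there is not too much mass to read.

\begin{lemma}\label{lem:sparse}
The following statements hold throughout every phase.
\begin{enumerate}
\item[(a)] For every $v\in V$ and $s\in\Z$, the sum of $y(f,s)$ over the currently active
leases $f$ with $d(v,p_f)\le L^s/4$ is at most $3$.
\item[(b)] An update of radius $a$ adds at most $4a$ to $\sum_f\gamma_fy_f$ and at most
$2$ to $\sum_fy_f$.
\end{enumerate}
\end{lemma}

\begin{proof}
Statement (a) holds at the start of the phase. The passage of time preserves it, since a
lease with positive mass has already begun. Line~09 of {\sc Fractional} changes no finite
scale.

Suppose that (a) holds before {\sc Update}$(j,a)$. Rule (U1) invests less than $1$ in
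total, by \eqref{eq:call}. Rule (U2) invests at most $1+3\sum_{i\ge1}4^{-i}=2$, by (a)
with $v=p_j$. Rule (U3) invests at most $1$. An investment $w$ costs $aw$ and, by
\eqref{eq:call}, adds mass at most $w/2$. This proves (b).

Now suppose that the update increases the sum in (a) for some $v$ and $s$. Then
$L^s\le a$, and some lease in the sum lies in $B(j,a/2)$. Every lease in the sum is
therefore within distance $a/2+L^s/2\le a$ of $j$. By \eqref{eq:call} the sum was less
than $1$ before the update, and by (b) it is less than $3$ afterwards.
\end{proof}

Let $\sigma_j$ be the sum of the radii of the updates of client $j$. The radii double, so
the last value of $a$ examined for $j$ is $a_j+\sigma_j$. Thus
\begin{equation}\label{eq:alpha}
 \alpha_j\le a_j+\sigma_j,
\end{equation}
with equality if $j$ is accepted. An accepted client adds at most
$4\sigma_j+\alpha_j\le5\alpha_j$ to the fractional cost, where the second term accounts
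for line~09. For a rejected client, every update has radius at most $\theta_j=\alpha_j$.
So $\sigma_j\le2\alpha_j$, and the client adds at most $8\alpha_j$. Hence
$\sum_f\gamma_f\bar y_f\le8\alpha(D)$, and Lemma~\ref{lem:round} gives
\begin{equation}\label{eq:service}
 \E[\text{service cost}]\le15\cdot8\,\alpha(D)+3\,\alpha(D)=123\,\alpha(D).
\end{equation}

\subsection{Penalty cost}

By induction on the clients, we have $\alpha\ge0$ and
\begin{equation}\label{eq:poly}
 \alpha(S)\le\lambda\pi(S)\qquad\text{for every }S\subseteq D.
\end{equation}
Indeed, if this holds for the first $j-1$ clients, then $\theta_j\ge0$ because $\pi$ is
monotone, and the algorithm chooses $0\le\alpha_j\le\theta_j$.

Call $S$ tight if \eqref{eq:poly} holds with equality. The function $\lambda\pi-\alpha$ is
nonnegative and submodular, so a union of tight sets is tight. A rejected client has
$\alpha_j=\theta_j$ and hence lies in a tight set. So the set $R$ of rejected clients is
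contained in a tight set $T$, and
\begin{equation}\label{eq:penalty}
 \pi(R)\le\pi(T)=\alpha(T)/\lambda\le\alpha(D)/\lambda.
\end{equation}

\subsection{The dual values}

\begin{lemma}\label{lem:dual}
Let $f$ be a lease. Let $J$ be a set of clients of one phase, with parameter $L$, all of
which arrive while $f$ is active.
\begin{enumerate}
\item[(a)] If $|J|\le L^L$, then
$\sum_{j\in J}\sigma_j\le O(L)\,\gamma_f+32L\sum_{j\in J}d(j,f)$.
\item[(b)] In all cases,
$\sum_{j\in J}\sigma_j\le O(1+\log m+\min\{\log K,\log\log n\})\,\gamma_f
+4\sum_{j\in J}d(j,f)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\gamma:=\gamma_f$ and $\nu:=|J|$. We may assume that $\nu\ge1$, and we have
$\nu\le n$. Both parts use the following two observations.

First, while a client of $J$ is being handled, every lease $g$ with positive mass and
$e_g\ge e_f$ is active.

Second, let $\Phi\ge0$ be a quantity that never decreases, and let $\eta>0$. Consider a
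collection of updates, each of which has a radius $a\le\gamma$, increases $\Phi$ by at
least $(a/\gamma)(\Phi+\eta)$, and leaves $\Phi\le4$. Each of them increases
$\ln(\Phi+\eta)$ by at least $\ln(1+a/\gamma)\ge a/(2\gamma)$. So their radii sum to at
most
\begin{equation}\label{eq:growth}
 2\gamma\ln(1+4/\eta).
\end{equation}

\medskip\noindent{\em Part (a).}
Call an update of a client $j\in J$ {\bf useful} if its radius satisfies $a\ge\gamma/\nu$
and $a\ge16L\,d(j,f)$. The radii of each client double, so the other updates of clients in
$J$ have total radius at most $2\gamma+32L\sum_{j\in J}d(j,f)$. By \eqref{eq:call}, a
useful update has $a\le\gamma/2$. In particular, we may assume that $\gamma>0$.

Let $s_0:=\lfloor\log_L(\gamma/\nu)\rfloor$ and $s_1:=\lfloor\log_L\gamma\rfloor$, so that
$s_1-s_0\le L+1$. Define
\[
 G_s:=\{g\in\Fcal:\gamma_g=\gamma,\ e_g\ge e_f,\ d(p_g,p_f)\le L^s/8\},
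\]
\[
 w_s:=\sum_{g\in G_s}y(g,s),\qquad \Phi:=\sum_{s=s_0}^{s_1}4^{s_0-s}w_s.
\]
The quantity $\Phi$ never decreases during the phase. While a client of $J$ is being
handled, the first observation and Lemma~\ref{lem:sparse}(a) give $w_s\le3$ for all $s$,
and hence $\Phi\le4$.

Consider a useful update of client $j$ with radius $a$, and let
$s=\lfloor\log_La\rfloor$. Then $s_0\le s\le s_1$ and $d(j,f)\le a/(16L)\le L^s/16$. For
$s'\le s$, every lease of $G_{s'}$ with positive mass is within distance
$L^s/16+L^s/8\le a/2$ of $j$. So rule (U1) adds $(a/\gamma)w_{s'}$ to $w_{s'}$.

Now write $\gamma=2^ia$, where $1\le i\le\log\nu$. The offer $(p_f,k_f)$ is a candidate in
rule (U2) for this $i$. So the lease $g$ chosen by the rule has price $\gamma$ and
satisfies
\[
 e_g\ge t_j+\delta(k_f)\ge e_f\qquad\text{and}\qquad d(p_g,p_f)\le L^s/16+L^s/16.
\]
That is, $g\in G_s$. For $s'>s$, every lease of $G_{s'}$ with positive mass lies in
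$B(j,L^{s'}/4)$. Hence rule (U2) adds to $w_s$ at least
\[
 \frac a\gamma\Bigl(\frac1{i(i+1)}+\sum_{s'=s+1}^{s_1}4^{s-s'}w_{s'}\Bigr).
\]
Together, the two rules increase $\Phi$ by at least
\[
 \frac a\gamma\Bigl(\sum_{s'=s_0}^{s}4^{s_0-s'}w_{s'}+\frac{4^{s_0-s}}{i(i+1)}
 +\sum_{s'=s+1}^{s_1}4^{s_0-s'}w_{s'}\Bigr)\ge\frac a\gamma(\Phi+\eta),
 \qquad \eta:=\frac{4^{-L-1}}{(1+L\log L)^2}.
\]
By \eqref{eq:growth}, the useful updates have total radius $O(L)\,\gamma$.

\medskip\noindent{\em Part (b).}
This time, call an update of $j\in J$ useful if $a\ge\gamma/\nu$ and $a\ge2d(j,f)$. The
other updates have total radius at most $2\gamma+4\sum_{j\in J}d(j,f)$. Let $\Phi$ be the
sum of $y(g,-\infty)$ over the leases $g$ with $p_g=p_f$, $k_g=k_f$ and $e_g\ge e_f$.

In a useful update, all these leases with positive mass lie in $B(j,a/2)$. So $\Phi<1$
before the update, by \eqref{eq:call}, and $\Phi<3$ after it, by
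Lemma~\ref{lem:sparse}(b). The prices at $p_f$ are distinct powers of two, each at least
$2a$. So $a\le\gamma/2$, and the rank of $k_f$ by price is at most
$\log(\gamma/a)\le\log n$. This rank is thus at most $\kappa:=\min\{K,\log n\}$. Rules
(U1) and (U3) increase $\Phi$ by at least $(a/\gamma)(\Phi+\eta)$, where
$\eta:=1/(m(\kappa+1)^2)$. The bound follows from \eqref{eq:growth}.
\end{proof}

Fix any solution of the normalized instance, with service cost $C^*$ and rejected set
$R^*$. By \eqref{eq:poly} we have $\alpha(R^*)\le\lambda\pi(R^*)$. Every $j\notin R^*$ has
$b_j\le C^*$, so
\[
 \sum_{j\notin R^*}a_j\le\sum_{j\ge1}C^*/j^2\le2C^*.
\]

To bound the values $\sigma_j$, let $\hat L$ be the parameter of the last phase. If
$\hat L>2$, then $\hat L/2<\log m$ and $(\hat L/2)^{\hat L/2}<n$. Therefore
\[
 \hat L=O\bigl(1+\min\{\log m,\log n/\log\log n\}\bigr).
\]
In each phase, group the clients outside $R^*$ by the lease that serves them in the fixed
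solution. If the phase has $L<\log m$, then all its clients have $n_j\le L^L$, so each
group has at most $L^L$ clients. By Lemma~\ref{lem:dual}(a), the phase contributes
$O(L)\,C^*$ to $\sum_{j\notin R^*}\sigma_j$. The parameters are distinct powers of two, so
all such phases together contribute $O(\hat L)\,C^*$.

Only the last phase can have $L\ge\log m$. In that case Lemma~\ref{lem:dual}(b) bounds its
contribution by $O(\hat L+\min\{\log K,\log\log n\})\,C^*$. With \eqref{eq:alpha} we
obtain
\[
 \alpha(D)\le\lambda\pi(R^*)+O(\Lambda)\,C^*.
\]
By \eqref{eq:service} and \eqref{eq:penalty}, the expected total cost is at most
\[
 \Bigl(123+\frac1\lambda\Bigr)\alpha(D)=\frac{1+\varepsilon}{\lambda}\,\alpha(D)
 \le(1+\varepsilon)\,\pi(R^*)+O(\Lambda/\varepsilon)\,C^*.
\]
The normalization of prices changes $C^*$ by a factor of at most two, so we have proved
our main result.

\begin{theorem}\label{thm:upper}
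For every $\varepsilon\in(0,1]$, online metric facility leasing with monotone submodular
penalties has a randomized algorithm, running in expected polynomial time, with the
following guarantee. For every input fixed in advance, and every solution with service
cost $C^*$ and rejected set $R^*$, the expected cost is at most
\[
 (1+\varepsilon)\,\pi(R^*)+O(\Lambda/\varepsilon)\,C^*,
\]
where $\Lambda$ is given by \eqref{eq:Lambda}. For $\varepsilon=1$ the algorithm is
$O(\Lambda)$-competitive, with or without penalties. In particular, it is
$O(\log n/\log\log n)$-competitive for every $K$.
\end{theorem}

\section{Lower Bound}

We go through the constructions of Fotakis~\cite{Fot08} and Meyerson~\cite{Mey05}, because
we need to control all three parameters at once. By Yao's principle, it suffices to
compare the expected cost of a deterministic algorithm with the expected optimum on a
random input. Rejection is forbidden in both constructions. A penalty of $2$ per client
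has the same effect, since every client can be served on its own at cost at most $2$.

\paragraph{One lease type.}
Let $h\ge2$. Take a complete binary tree of depth $h$ in which the edges between depths
$i-1$ and $i$ have length $h^{-i}$. The sites are the $2^h$ leaves. A lease costs $1$ and
lasts for the whole input. Choose a uniformly random path $v_0,\dots,v_h$ from the root to
a leaf. In stage $i=1,\dots,h-1$, release $h^i$ clients at $v_i$. There are at most $h^h$
clients. Since $d(v_i,v_h)\le2h^{-i-1}$, one lease at $v_h$ gives a solution of cost at
most $3$.

If the algorithm has leased no leaf below $v_i$ by the end of stage $i$, then it pays at
least $1$ for connections in that stage. Otherwise, with conditional probability at least
$1/2$, it has leased a leaf that is below $v_i$ but not below $v_{i+1}$. These costs are
disjoint for different $i$. So the expected cost is at least $(h-1)/2$, and the ratio is
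at least $(h-1)/6$.

\paragraph{One site.}
Let $q\ge2$ and $T:=q+1$. Type $k\in\{0,\dots,q\}$ has price $2^k$ and duration
$\delta(k)=(2T)^k$. Take a complete $T$-ary tree of height $q$. Label each leaf by the
indices $(i_q,\dots,i_1)\in\{0,\dots,T-1\}^q$ of the children on its path from the root,
and give it the time $\sum_{l=1}^q2i_l\,\delta(l-1)$. The leaves below a node of height
$k$ lie within $\delta(k)$ consecutive instants that start at a multiple of $2\delta(k)$,
and different nodes have different multiples. So one lease of type $k$ can cover all
leaves below such a node, and it cannot cover leaves below two of them.

Let $N$ be a random variable with $\Pr[N=i]=2^{-i}$ for $i\ge1$. Mark the root. For each
marked internal node, mark its first $\min\{N,T\}$ children, using an independent copy of
$N$. Each marked leaf releases a client at the site. There are at most
$T^q\le2^{q^2}$ clients, and their expected number is $2^q(1-2^{-T})^q\ge2^{q-1}$.

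Condition on the history up to the arrival of a client. Each ancestor of its leaf has, in
expectation, at most one further marked child. A marked node of height $l$ has at most
$2^l$ marked leaves in expectation. So a lease of type $k$ bought at this moment covers,
in expectation, at most $1+\sum_{l=0}^{k-1}2^l=2^k$ clients, which is its price. Every
client must be covered, so the expected cost of the algorithm is at least $2^{q-1}$.

Offline, a marked node of height $k$ is covered either by one lease of type $k$ or by
solving its marked children separately. Ignoring the cap $T$ can only increase this cost.
So the expected optimum is at most $2^q\,\E[Y_q]$, where $Y_0:=1$, $Y_k:=\min\{1,Z_k\}$,
and $Z_k$ is half the sum of $N$ independent copies of $Y_{k-1}$. Let $u_k:=\E[Y_k]$. Then
$\E[Z_k]=u_{k-1}$, and Jensen's inequality, applied conditionally on $N$, gives
\[
 u_{k-1}-u_k=\E[(Z_k-1)_+]\ge\E[(Nu_{k-1}/2-1)_+]\ge\Pr[N\ge4/u_{k-1}]\ge2^{-4/u_{k-1}}.
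\]
If $u_q>8/\log q$, then each of these $q$ differences is at least $q^{-1/2}$, which is
impossible because $u_0=1$. So $u_q\le8/\log q$, and the ratio is at least $(\log q)/16$.

\medskip
Given $n$, $m$ and $K$, take the largest $h$ with $2^h\le m$ and $h^h\le n$, and take
$q:=\min\{K-1,\lfloor\sqrt{\log n}\rfloor\}$. If $h<2$ or $q<2$, the corresponding term of
$\Lambda$ is bounded by a constant, and we use the trivial bound $1$ instead. The larger
of the two bounds is $\Omega(\Lambda)$. Together with Theorem~\ref{thm:upper}, this gives
the following.

\begin{theorem}\label{thm:lower}
For all $n\ge4$ and $m,K\ge1$, consider online metric facility leasing with at most $n$
clients, $m$ sites and $K$ lease types. The optimal randomized competitive ratio against
an oblivious adversary is $\Theta(\Lambda)$, with absolute constants. This holds without
penalties, with individual penalties, and with monotone submodular penalties.
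\end{theorem}

\end{document}
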